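\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\gh}{\widehat{\gamma}}
\newcommand{\thh}{\widehat{\theta}}
\newcommand{\gb}{\bar{\gamma}}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\intr}{int}

\begin{document}

\title{A short convergence proof for sequential algorithms\\ with the zero-Jacobian property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential algorithms with the Zero-Jacobian Property (ZJP) estimate a structural model by repeatedly minimizing the objective along a surrogate of the equilibrium constraint. \citet{fukasawa2026a} showed, for Maximum Likelihood Estimation (MLE) and the Generalized Method of Moments (GMM), that their local convergence is nearly quadratic in large samples. He also showed that one iteration from an $o_p(N^{-1/4})$-accurate starting value is as efficient as the constrained estimator.

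This paper gives a shorter proof. Every part of the theorem follows from one Lipschitz inequality for the update, obtained by inserting the solution of one subproblem into the first-order condition of another. The update is never differentiated, no third derivative appears, and efficiency needs no expansion of its own. We also list the regularity conditions that the original proof uses implicitly.

\medskip
\noindent\textbf{Keywords:} Sequential estimation; Zero-Jacobian property; Strong convexity; One-step efficiency
\end{abstract}

\section{Introduction}

Many estimators in empirical economics optimize a sample criterion over the equilibria of a model. Those for dynamic discrete choice \citep{rust1987} and for differentiated-product demand \citep{berry1995} are of this kind. They solve
\begin{equation}
\min_{\theta,Y}\ Q(\theta,Y)\quad\text{s.t.}\quad G(Y;\theta)=0,\label{eq:problem}
\end{equation}
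where $\theta$ is the parameter of interest and $Y$ collects the equilibrium objects. The Nested Fixed Point (NFXP) approach solves for $Y$ at every trial value of $\theta$. A sequential algorithm replaces that solution by an explicit approximation built from the current iterate. It has the ZJP if, at an equilibrium, the approximation is insensitive to the iterate to first order.

The main theorem of \citet{fukasawa2026a} consists of his Propositions 6 and 7. The former gives a near-quadratic rate, large-sample convergence, and a contraction property. The latter gives consistency, efficiency, and higher-order rates for every iterate when the starting value is consistent. Both cover MLE and GMM, and any mapping with the ZJP.

This paper derives the six conclusions from one inequality. Write $\gamma=(\theta,Y)$, let $\gh$ solve \eqref{eq:problem}, and let $H$ be one step of the algorithm. We show that $H(\gh)=\gh$ and that, for $\gamma$ and $\gb$ near $\gh$,
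\begin{equation}
\norm{H(\gamma)-H(\gb)}\le C\Bigl(\norm{\nabla_YQ(\gh)}+\norm{\gamma-\gh}+\norm{\gb-\gh}\Bigr)\norm{\gamma-\gb}.\label{eq:key}
\end{equation}
The inequality is deterministic, and its proof uses only strong convexity and the first-order chain rule. The sample size enters through $\nabla_YQ(\gh)=O_p(N^{-1/2})$. Table \ref{tab:proofs} shows which steps of the original proof disappear.

\begin{table}[H]
\caption{Comparison of proofs}\label{tab:proofs}
\centering\small
\begin{tabular}{p{0.21\textwidth}p{0.45\textwidth}p{0.24\textwidth}}
\hline
 & \citet{fukasawa2026a} & This paper\\
\hline
Rate and contraction & Jacobian of $H$ from the implicit function theorem, a formula for the mixed Hessian of the surrogate objective, and a Taylor expansion of $H$ & Inequality \eqref{eq:key}\\[2pt]
Consistency & An argmin argument at each iteration & \eqref{eq:key} with $\gb=\gh$\\[2pt]
Efficiency & A second-order expansion of the score, and a comparison of the surrogate and NFXP Hessians & \eqref{eq:key} with $\gb=\gh$\\[2pt]
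Derivatives of $Q$ & Three & Two\\
\hline
\end{tabular}
\end{table}

The setting is that of Section 4 of \citet{fukasawa2026a}, where $Y$ has fixed dimension and $G$ does not depend on the data. His appendices on growing dimension and on line searches contain separate results, which we do not revisit.

Section \ref{sec:lit} discusses earlier work. Section \ref{sec:alg} states \eqref{eq:key} precisely, Section \ref{sec:stat} draws the statistical conclusions, and Section \ref{sec:concl} concludes. Appendix \ref{app:disc} gives examples concerning the hypotheses. Appendix \ref{app:proof} contains the complete proof and does not depend on Appendix \ref{app:disc}.

\section{Literature}\label{sec:lit}

The ZJP goes back to \citet{am2002}, who used it for the Nested Pseudo-Likelihood (NPL) algorithm in single-agent models. \citet{ks2008} obtained the near-quadratic rate for NPL and relaxed the requirement of a $\sqrt N$-consistent starting value. \citet{lee2015} proposed a related algorithm for demand estimation (ABLP). \citet{db2025} introduced the Efficient Pseudo-Likelihood (EPL) algorithm for games and proved the counterparts of the six conclusions for it. \citet{fukasawa2026a} extended them to GMM and to general mappings, including his Sequential Linearly Constrained (SLC) mapping. These last two papers are the closest to ours. Both compute the Jacobian of $H$, and both prove efficiency by a separate argument.

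The statistical fact behind the theorem is that the Lagrange multiplier of a correctly specified constraint is $O_p(N^{-1/2})$ \citep{aitchison1958}. Its role in these algorithms was identified by \citet{fukasawa2026a,fukasawa2026b}, and Lemma \ref{lem:stat}(a) below is a compressed version of his argument. The higher-order rates are obtained by repeated substitution, as in \citet{ks2008} and \citet{db2025}. Deducing the limit law of an iterate from its distance to the full estimator is also classical \citep{robinson1988}.

Bounding the movement of a minimizer by the change in the gradient is a standard device in perturbation analysis \citep{bonnans2000}. It gives contraction results for the EM algorithm \citep{bwy2017} and for repeated risk minimization \citep{perdomo2020}, and \citet{foster2023} combine strong convexity with Neyman orthogonality. Our splitting of the gradient is analogous to the one used for Gauss--Newton methods with small residuals; see \citet[Chapter 10]{dennis1983}, and \citet{messerer2021} for generalizations. We claim none of these devices as new. The contribution is to show that, for an arbitrary ZJP mapping, they give the two-point bound \eqref{eq:key}, and that this bound is enough for the whole theorem.

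\section{Sequential algorithms with Zero-Jacobian Property}\label{sec:alg}

Nothing in this section is random. Gradients are row vectors, and norms are Euclidean norms or the induced operator norms.

\subsection{Problem setting}

Let $\Theta\subset\mathbb R^{n_\theta}$ and $\mathcal Y\subset\mathbb R^{n_Y}$ be compact, and put $\Gamma=\Theta\times\mathcal Y$. The constraint $G$ takes values in $\mathbb R^{n_Y}$, and we write $G(\gamma)$ for $G(Y;\theta)$. Let $\gh=(\thh,\widehat Y)$ solve \eqref{eq:problem} over $\Gamma$.

An algorithm is specified by a mapping $\Upsilon(\theta;\gamma)\in\mathbb R^{n_Y}$. Define
\[
X(\theta;\gamma)=\bigl(\theta,\Upsilon(\theta;\gamma)\bigr),\qquad \Qt(\theta;\gamma)=Q\bigl(X(\theta;\gamma)\bigr).
\]

\begin{algorithm}[H]
\caption{Sequential algorithm}
Choose $\gamma_0\in\Gamma$. For $k=1,2,\dots$:
\begin{enumerate}
\item Let $\theta_k$ be a minimizer of $\Qt(\,\cdot\,;\gamma_{k-1})$ over $\Theta$.
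\item Set $\gamma_k=X(\theta_k;\gamma_{k-1})$.
\end{enumerate}
\end{algorithm}

When the minimizer is unique, we write $\gamma_k=H(\gamma_{k-1})$.

\subsection{The zero-Jacobian property}

\begin{assumption}\label{as:zjp}
$Q$, $G$, and $\Upsilon$ are twice continuously differentiable. At every $\gamma=(\theta,Y)$ with $G(\gamma)=0$ and $\nabla_YG(\gamma)$ nonsingular,

(a). $\Upsilon(\theta;\gamma)=Y$;

(b). $\nabla_\gamma\Upsilon(\theta;\gamma)=0$;

(c). $\nabla_\theta\Upsilon(\theta;\gamma)=-(\nabla_YG(\gamma))^{-1}\nabla_\theta G(\gamma)$.
\end{assumption}

This is implied by Assumptions 2 and 3 of \citet{fukasawa2026a}. Conditions (a)--(c) hold for single-agent NPL, ABLP, EPL, and SLC. The SLC mapping, for instance, defines $X(\theta;\gamma)$ by $G(\gamma)+\nabla G(\gamma)(X(\theta;\gamma)-\gamma)=0$.\footnote{The proofs need $\Upsilon(\,\cdot\,;\gamma)$ only for $\gamma$ near the solution, except to cover distant iterates in Proposition \ref{prop:conv}(1). The local conclusions therefore apply to Newton-type mappings that are undefined where $\nabla_YG$ is singular.}

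\subsection{Local convergence speed}

The next condition says that the subproblems near $\gh$ are well posed. It is not a hypothesis of the statistical results, because Lemma \ref{lem:stat} proves that it holds in large samples.

\begin{assumption}\label{as:local}
There are closed balls $U\subset\intr\Theta$ and $B\subset V\subset\intr\Gamma$, and constants $c,L>0$, with the following properties.

(a). $\gh\in B$, $\thh\in U$, and $\nabla_YG(\gh)$ is nonsingular.

(b). For $\gamma\in B$, all minimizers of $\Qt(\,\cdot\,;\gamma)$ over $\Theta$ lie in $U$, and $\nabla^2_{\theta\theta}\Qt(\,\cdot\,;\gamma)\succeq cI$ on $U$.

(c). $X(U;B)\subset V$. The first derivatives of $Q$ on $V$ and of $X$ on $U\times B$ are bounded by $L$ and are $L$-Lipschitz.
\end{assumption}

\begin{prop}\label{prop:key}
Under Assumptions \ref{as:zjp} and \ref{as:local}, $H$ is well defined on $B$ and $H(\gh)=\gh$. Inequality \eqref{eq:key} holds for all $\gamma,\gb\in B$, with a constant $C$ that depends only on $c$ and $L$.
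\end{prop}

To see why, note that the gradient of the subproblem is the product $\nabla Q(X)\,\nabla_\theta X$. Changing the iterate moves the point $X$ and tilts the tangent $\nabla_\theta X$. The movement is small by the ZJP. The tilt need not be small, but it is multiplied by $\nabla_YQ$.

\section{Sequential algorithm for structural estimation}\label{sec:stat}

Now $Q$ depends on observations $w_1,\dots,w_N$, while $G$ and $\Upsilon$ are nonrandom. The true value is $\gamma^*=(\theta^*,Y^*)$. All minimizers are chosen measurably.

\subsubsection*{MLE}

Put $q(w;\gamma)=\ln f(w|\gamma)$ and $\bar q(\gamma)=N^{-1}\sum_iq(w_i;\gamma)$. Then $Q=-\bar q$ and $Q^*=-E[q]$.

\subsubsection*{GMM}

Let $q(w;\gamma)=m(w;\gamma)$ be the moment vector, with sample average $\bar q$. Then $Q=\bar q^{\,T}\widehat W\bar q$ and $Q^*=E[q]^TWE[q]$.

\medskip
In both cases, let $\Qt^*(\theta;\gamma)=Q^*(X(\theta;\gamma))$. The following conditions come from Assumption 5 of \citet{fukasawa2026a} and his maintained assumption of correct specification. We need two derivatives where he assumes three.

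\begin{assumption}\label{as:stat}
(a). The $w_i$ are i.i.d., and $q$ is twice continuously differentiable in $\gamma$.

(b). $\gamma^*\in\intr\Gamma$ is the unique minimizer of $Q^*$ on $\{\gamma\in\Gamma:G(\gamma)=0\}$, and $\nabla_YG(\gamma^*)$ is nonsingular.

(c). $\gh-\gamma^*=O_p(N^{-1/2})$ and $\sqrt N(\thh-\theta^*)\to_dN(0,\Sigma_\theta)$.

(d-MLE). Each $f(\cdot|\gamma)$ is a density, and $w_i$ has density $f(\cdot|\gamma^*)$.

(d-GMM). $m(w;\gamma^*)$ has mean zero and finite variance, and $\widehat W\to_pW$ with $W$ positive definite.
\end{assumption}

The original proof also relies on uniform convergence, on a finite variance, and on identification in the subproblem. These are not among its listed hypotheses, so we state them.\footnote{In \citet{fukasawa2026a}, uniform convergence and the uniqueness in (b) are invoked in the proof of Proposition 7(1). Convergence of Hessians and boundedness of the inverse Hessian are invoked in the proof of Proposition 7(2). The variance of the $Y$-score is used in Section 4.1.}

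\begin{assumption}\label{as:implicit}
(a). There is a closed ball $V\subset\intr\Gamma$ centered at $\gamma^*$ such that, almost surely, $\bar q\to E[q]$ uniformly on $\Gamma\cup X(\Theta;V)$, and the first two derivatives of $\bar q$ converge to those of $E[q]$ uniformly on $V$. For MLE, $\nabla_Yq(w;\gamma^*)$ has finite variance.

(b). $\theta^*$ is the unique minimizer of $\Qt^*(\,\cdot\,;\gamma^*)$ on $\Theta$, and $\nabla^2_{\theta\theta}\Qt^*(\theta^*;\gamma^*)$ is nonsingular.
\end{assumption}

The convergence in (a) is the usual uniform law of large numbers. It holds if $q$ and its first two derivatives have integrable envelopes on the sets concerned \citep{jennrich1969}. Neither half of (b) can be dropped; see Appendix \ref{app:ident}.

\paragraph*{Mode of convergence.}
Below, an unmarked limit in $N$ is an almost sure limit, and ``eventually'' means ``almost surely, for all large $N$.'' For GMM this reading presumes $\widehat W\to W$ almost surely, which is what gives the almost sure convergence of the objective used in the original proof. If only $\widehat W\to_pW$ is known, read ``in probability'' and ``with probability approaching one'' instead. The proofs are the same in both modes.

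\subsection{Values of $\nabla_YQ(\gh)$ and local convergence speed}

Write $\lambda=\norm{\nabla_YQ(\gh)}$ and $e_k=\norm{\gamma_k-\gh}$.

\begin{lem}\label{lem:stat}
Let Assumptions \ref{as:zjp}, \ref{as:stat}, and \ref{as:implicit} hold.

(a). $\gh\to\gamma^*$, $\lambda\to0$, and $\lambda=O_p(N^{-1/2})$.

(b). Eventually Assumption \ref{as:local} holds, with $B$ centered at $\gamma^*$ and with $U,B,V,c,L$ nonrandom and independent of $N$.
\end{lem}

The first half of the theorem is Proposition 6 of \citet{fukasawa2026a}. It does not require a consistent starting value.

\begin{prop}\label{prop:conv}
Let Assumptions \ref{as:zjp}, \ref{as:stat}, and \ref{as:implicit} hold.

(1). (Asymptotic convergence rate) For each $k\ge1$,
\[
\gamma_k-\gh=O_p\bigl(N^{-1/2}\norm{\gamma_{k-1}-\gh}+\norm{\gamma_{k-1}-\gh}^2\bigr).
\]

(2). (Large-sample convergence) There is a nonrandom neighborhood $B_0$ of $\gamma^*$ such that, eventually, $\lim_{k\to\infty}\gamma_k=\gh$ for every $\gamma_0\in B_0$.

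(3). (Contraction property) For each $\epsilon>0$ there is a nonrandom $s>0$ such that, eventually, $H$ maps the closed ball of radius $s$ around $\gh$ into itself and is a contraction there with Lipschitz constant below $\epsilon$.
\end{prop}

In (2) the sample must be large, and in (3) the required sample size depends on $\epsilon$. Appendix \ref{app:quant} shows that the statements have to be read in this way.

\subsection{Asymptotic property under consistent initial values}

The second half of the theorem is Proposition 7 of \citet{fukasawa2026a}.

\begin{prop}\label{prop:eff}
Let Assumptions \ref{as:zjp}, \ref{as:stat}, and \ref{as:implicit} hold, and fix $k\ge1$.

(1). (Consistency) If $\gamma_0\to\gamma^*$, then $\gamma_k\to\gamma^*$.

(2). (Efficiency) If $\gamma_0-\gamma^*=o_p(N^{-1/4})$, then $\gamma_k-\gh=o_p(N^{-1/2})$, and hence $\sqrt N(\theta_k-\theta^*)\to_dN(0,\Sigma_\theta)$.

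(3). If $\gamma_0-\gamma^*=O_p(N^{-b})$ with $1/4<b\le1/2$, then $\gamma_k-\gh=O_p(N^{-(k-1)/2-2b})$. For $b=1/2$ this is $O_p(N^{-(k+1)/2})$.
\end{prop}

\section{Conclusions}\label{sec:concl}

The local theory of sequential algorithms with the ZJP reduces to inequality \eqref{eq:key}. Used at two arbitrary points, it gives contraction and convergence. Used with one point equal to the constrained estimator, it gives the rate, consistency, and efficiency. MLE and GMM need separate treatment only in showing that $\nabla_YQ$ is small at the true value. The proof of \eqref{eq:key} itself is the same for every objective and every ZJP mapping.

\appendix

\section{Further discussions}\label{app:disc}

In all three examples, $\Theta=[-2,2]$, $\mathcal Y=[-5,5]$, $G=Y-\theta^2$, and $\gamma^*=(0,0)$. We use GMM with $\widehat W=I$ and standard bivariate normal data, whose sample mean is $(\bar w_1,\bar w_2)$. For an iterate $\gamma=(a,y)$, the SLC mapping is $\Upsilon(\theta;\gamma)=2a\theta-a^2$. Assumptions \ref{as:zjp}, \ref{as:stat}, and \ref{as:implicit}(a) hold in each example.

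\subsection{Identification in the subproblem}\label{app:ident}

\begin{example}[Uniqueness is needed]
Let $m=(w_1-\theta(1-\theta),\,w_2-Y)$. Then $\Qt^*(\,\cdot\,;\gamma^*)$ is minimized at both $0$ and $1$. The starting value $\gamma_0=(\bar w_2/2,0)$ is strongly consistent and $\sqrt N$-consistent, and
\[
\Qt(\theta;\gamma_0)=\bigl(\bar w_1-\theta(1-\theta)\bigr)^2+\bar w_2^2\bigl(1-\theta+\bar w_2/4\bigr)^2.
\]
Eventually this is at least $\bar w_2^2/16$ for all $\theta\le1/2$. It is $o(\bar w_2^2)$ at the root of $\theta(1-\theta)=\bar w_1$ that tends to $1$. Hence $\theta_1>1/2$ eventually, and the first iterate is inconsistent.
\end{example}

\begin{example}[Nonsingularity is needed]
Let $m=(\theta^2,Y)$, so that $\gh=\gamma^*$ and $\Sigma_\theta=0$. Here $\Qt(\theta;\gamma)=\theta^4+(2a\theta-a^2)^2$. Its unique minimizer is $\kappa a$, where $\kappa\approx0.45$ solves $\kappa^3+2\kappa=1$. The convergence is linear with a modulus that does not depend on $N$.
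\end{example}

\subsection{The role of large samples}\label{app:quant}

\begin{example}
Let $m=(w_1-\theta,\,w_2-Y)$, for which Assumption \ref{as:implicit}(b) also holds. An interior update sends $a$ to $(\bar w_1+2a\bar w_2+2a^3)/(1+4a^2)$. The derivative of this map at an interior $\thh$ is $2(\bar w_2-\thh^2)/(1+4\thh^2)$, which is almost surely nonzero. A fixed sample therefore does not admit arbitrarily small Lipschitz constants.

Moreover, for every $N$ the sample mean is close to $(0,-1)$ with positive probability. In that event all updates are interior and the derivative is close to $-2$. The iterates then converge to $\thh$ only if they hit it exactly, which happens for only countably many initial values of $a$. Convergence with probability one therefore fails for fixed $N$.
\end{example}

\section{Proof}\label{app:proof}

\subsection{The Lipschitz inequality (Proof of Proposition \ref{prop:key})}

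\begin{proof}
Let $\gamma\in B$. By Assumption \ref{as:local}(b), $\Qt(\,\cdot\,;\gamma)$ has exactly one minimizer over $\Theta$. It is the only point of $U$ at which the gradient
\[
\nabla_\theta\Qt(\theta;\gamma)=\nabla Q\bigl(X(\theta;\gamma)\bigr)\,\nabla_\theta X(\theta;\gamma)
\]
vanishes. In particular, $H$ is well defined on $B$.

\emph{The fixed point.} Since $\gh$ is interior and $\nabla G(\gh)$ has full row rank, the Lagrange multiplier rule gives $\nabla Q(\gh)=\mu^T\nabla G(\gh)$ for some $\mu$. Assumption \ref{as:zjp}(a) and (c) say that $X(\thh;\gh)=\gh$ and $\nabla G(\gh)\nabla_\theta X(\thh;\gh)=0$. Hence $\nabla_\theta\Qt(\thh;\gh)=0$, and $H(\gh)=\gh$.

\emph{Comparing two subproblems.} Take $\gamma,\gb\in B$, with minimizers $t$ and $\bar t$. Put
\[
h=\norm{\gamma-\gb},\qquad x=X(\bar t;\gb)=H(\gb),\qquad y=X(\bar t;\gamma).
\]
Strong convexity and the two first-order conditions give
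\begin{align*}
c\norm{t-\bar t}&\le\bigl\Vert\nabla_\theta\Qt(\bar t;\gamma)\bigr\Vert=\bigl\Vert\nabla_\theta\Qt(\bar t;\gamma)-\nabla_\theta\Qt(\bar t;\gb)\bigr\Vert\\
&=\bigl\Vert[\nabla Q(y)-\nabla Q(x)]\nabla_\theta X(\bar t;\gamma)+\nabla_YQ(x)[\nabla_\theta\Upsilon(\bar t;\gamma)-\nabla_\theta\Upsilon(\bar t;\gb)]\bigr\Vert\\
&\le L^2\norm{y-x}+L\norm{\nabla_YQ(x)}h.
\end{align*}
Only $\nabla_YQ$ appears in the second term because the upper block of $\nabla_\theta X$ is the identity for every iterate. Since $\norm{H(\gamma)-y}\le L\norm{t-\bar t}$, we obtain
\begin{equation}
\norm{H(\gamma)-H(\gb)}\le C_1\bigl(\norm{y-x}+\norm{\nabla_YQ(x)}h\bigr),\label{eq:resid}
\end{equation}
where $C_1$ depends only on $c$ and $L$.

\emph{Both terms are small.} Each term in the parentheses is at most $Lh$, so $H$ is Lipschitz on $B$ with constant $C_2=2LC_1$. Put $\rho=\norm{\gamma-\gh}+\norm{\gb-\gh}$. Because $\gh$ is fixed, $\Vert\bar t-\thh\Vert\le\norm{x-\gh}\le C_2\rho$. Hence
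\[
\norm{\nabla_YQ(x)}\le\norm{\nabla_YQ(\gh)}+LC_2\rho.
\]
The ZJP gives $\nabla_\gamma X(\thh;\gh)=0$. Thus $\norm{\nabla_\gamma X(\bar t;z)}\le L(C_2+1)\rho$ for every $z$ between $\gamma$ and $\gb$, and
\[
\norm{y-x}\le L(C_2+1)\rho h.
\]
Substituting the last two displays into \eqref{eq:resid} gives \eqref{eq:key}.
\end{proof}

\subsection{Large samples (Proof of Lemma \ref{lem:stat})}

\begin{proof}
By Assumption \ref{as:implicit}(a), and $\widehat W\to W$ for GMM, $Q\to Q^*$ uniformly on $\Gamma\cup X(\Theta;V)$. The first two derivatives converge uniformly on $V$, so they are eventually bounded there by a nonrandom constant.

(a). From $Q(\gh)\le Q(\gamma^*)$ we get $Q^*(\gh)\le Q^*(\gamma^*)+o(1)$. The feasible set is compact and $\gamma^*$ is the unique minimizer of the continuous function $Q^*$ on it, so $\gh\to\gamma^*$.

The point $\gamma^*$ also minimizes $Q^*$ without the constraint. This is the information inequality for MLE, and it follows from $Q^*\ge0=Q^*(\gamma^*)$ for GMM. Hence $\nabla Q^*(\gamma^*)=0$ and $\lambda\to0$.

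For MLE, $\nabla_YQ(\gamma^*)$ is an average of i.i.d.\ vectors with finite variance. Their mean is zero, since the average tends to zero. For GMM, $\nabla_YQ=2\bar q^{\,T}\widehat W\nabla_Y\bar q$, where $\bar q(\gamma^*)=O_p(N^{-1/2})$ and the other factors converge. In both cases $\nabla_YQ(\gamma^*)=O_p(N^{-1/2})$. The bound on $\nabla^2Q$ and $\gh-\gamma^*=O_p(N^{-1/2})$ now give $\lambda=O_p(N^{-1/2})$.

(b). We have $X(\theta^*;\gamma^*)=\gamma^*$. The Hessian in Assumption \ref{as:implicit}(b) is positive definite, being nonsingular at an interior minimum. By continuity, there are $c>0$ and closed balls $U\subset\intr\Theta$ and $B\subset V$, centered at $\theta^*$ and $\gamma^*$, such that
\[
X(U;B)\subset V,\qquad\nabla^2_{\theta\theta}\Qt^*\succeq2cI\ \text{ on }U\times B.
\]
The function $\Qt^*(\theta;\gamma^*)-\Qt^*(\theta^*;\gamma^*)$ is positive on the compact set $\Theta\setminus\intr U$. After shrinking $B$, there is therefore $\eta>0$ with
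\[
\Qt^*(\theta;\gamma)\ge\Qt^*(\theta^*;\gamma)+2\eta\quad\text{for }\theta\in\Theta\setminus\intr U,\ \gamma\in B.
\]
Since $X$ is a fixed $C^2$ mapping, $\Qt\to\Qt^*$ uniformly on $\Theta\times B$, and the Hessians converge uniformly on $U\times B$. Eventually, then, both inequalities hold for $\Qt$, with $c$ and $\eta$ in place of $2c$ and $2\eta$. This gives Assumption \ref{as:local}(b). Part (c) of that assumption follows from the bounds on the derivatives of $Q$ and $X$, and part (a) follows from $\gh\to\gamma^*$.
\end{proof}

\subsection{Asymptotic property (Proofs of Propositions \ref{prop:conv} and \ref{prop:eff})}

By Lemma \ref{lem:stat}, Proposition \ref{prop:key} applies eventually, with a nonrandom $C$. Let $r$ be the radius of $B$.

\begin{proof}[Proof of Proposition \ref{prop:conv}]
(1). If $\gamma_{k-1}\in B$, take $\gb=\gh$ in \eqref{eq:key}. This gives
\begin{equation}
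e_k\le C_k(\lambda+e_{k-1})\,e_{k-1}\label{eq:rec}
\end{equation}
with $C_k=C$. Eventually $\norm{\gh-\gamma^*}\le r/2$, so that $\gamma_{k-1}\notin B$ implies $e_{k-1}\ge r/2$. Also, $e_k$ is bounded by a nonrandom $M_k$, because $\Gamma$ is compact and $X$ is continuous. Thus \eqref{eq:rec} holds eventually in both cases, with $C_k=\max\{C,4M_k/r^2\}$. Now use $\lambda=O_p(N^{-1/2})$.

(3). Choose $0<s\le r/2$ with $3Cs<\min\{\epsilon,1\}$. Eventually $\lambda\le s$ and $\norm{\gh-\gamma^*}\le s/2$. The ball of radius $s$ around $\gh$ then lies in $B$, and \eqref{eq:key} shows that $H$ is $3Cs$-Lipschitz on it. Its center is fixed, so it is mapped into itself.

(2). Take $\epsilon=1/2$ in (3). The ball just constructed contains the nonrandom ball $B_0$ of radius $s/2$ around $\gamma^*$. For every $\gamma_0\in B_0$, it follows that $e_k\le2^{-k}e_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eff}]
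Each part is an induction on \eqref{eq:rec}, using Lemma \ref{lem:stat}(a) and Assumption \ref{as:stat}(c).

(1). We have $e_0\to0$, and $e_{k-1}\to0$ implies $e_k\to0$. Since $\gh\to\gamma^*$, also $\gamma_k\to\gamma^*$.

(2). We have $e_0=o_p(N^{-1/4})$, and $e_{k-1}=o_p(N^{-1/4})$ implies $e_k=o_p(N^{-1/2})$. Slutsky's lemma transfers the limit law of $\thh$ to $\theta_k$.

(3). Since $b\le1/2$, both $e_0$ and $\lambda$ are $O_p(N^{-b})$, so $e_1=O_p(N^{-2b})$. Since $2b>1/2$, the factor $\lambda+e_{k-1}$ is $O_p(N^{-1/2})$ at every later step. Hence $e_k=O_p(N^{-(k-1)/2-2b})$.
\end{proof}

\end{document}
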